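\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Error accumulation in Bregman first-order methods:\\ when acceleration survives an inexact oracle and when it cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under triangular scaling, accelerated Bregman methods with a $(\delta,L)$-oracle accumulate an error of order $N\delta$ in $N$ steps. We ask whether every rate attainable with an exact oracle can be attained at this price. The answer is no, and we identify the missing factor for self-concordant prox-functions whose third and fourth derivatives are bounded in the local norm by $\sqrt\kappa$ and $\kappa$. Let the oracle be available on the whole domain of such a function, and measure errors against the feasible points within Bregman distance $R$ of the start. Then every exact $N$-call method with error $\eps$ can be converted into a method with $O(N\log N)$ inexact calls and error $O(\eps+(1+\kappa R)N\delta)$. The linear growth in $\kappa R$ is necessary up to a logarithm. For all $N$, $\delta$ and $\eps$ we construct such a prox-function and a feasible polytope, in dimension polynomial in $N$, for which two exact calls minimize every relatively $L$-smooth convex function to accuracy $\eps$, while $N$ inexact calls leave a worst-case error of order at least $LR/(N\log N)$. If the inverse Hessian of the prox-function is convex, as for the Shannon and Burg entropies, the factor $\kappa R$ disappears. In that case, on a convex feasible set, every exact method with rate $N^{-s}$ from every starting point generates a family of intermediate methods, with $s$ in place of the triangular scaling exponent. All results count oracle calls only.
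\end{abstract}

\section{Introduction}

First-order methods are the usual choice for large convex problems, and their classical theory assumes a Lipschitz gradient. Relative smoothness \cite{BBT,LFN} replaces this assumption by a comparison with a prox-function. It brings into the theory such problems as Poisson inversion and D-optimal design. The Bregman gradient method solves them at the rate $LR/N$, where $L$ is the relative smoothness constant and $R$ bounds the initial Bregman distance to a solution.

Whether one can do better depends on the prox-function. There is no acceleration in general \cite{DTAB}, and for the entropy on a high-dimensional simplex there is none beyond a logarithm \cite{AO}. The triangular scaling property with exponent $\gamma$ gives the rate $LR/N^\gamma$ \cite{HRX}, and accelerated methods based on other geometric quantities continue to appear \cite{Scieur,YTT}.

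In applications, values and gradients are often computed with errors. Devolder, Glineur and Nesterov \cite{DGN} modeled this by a $(\delta,L)$-oracle. They showed that the Euclidean fast gradient method accumulates an error of order $N\delta$, and that no method of the same speed accumulates less. Their intermediate methods \cite{DGNint} give up some speed for a smaller accumulation. Savchuk et al.\ \cite{source} carried both constructions over to relatively smooth problems with scaling exponent $\gamma\in(1,2]$. Their bounds have the form
\begin{equation}\label{eq:source}
\frac{LR}{N^{\gamma}}+N\delta
\qquad\text{and}\qquad
\frac{LR}{N^{(p-1)(\gamma-1)+1}}+N^{p-1}\delta,\quad p\in[1,2].
\end{equation}
The terms with $\delta$ do not involve the geometry. This suggests a general principle: whatever rate a prox-function permits with an exact oracle, it also permits with an inexact one, at the price $N\delta$. Such a principle would apply where \eqref{eq:source} does not, for instance to the Burg entropy used in the experiments of \cite{source}.

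The closest result that we know is the transfer theorem of Kerger, Molinaro, Jiang and Basu \cite{KMJB}. They run an arbitrary exact method on corrected answers that belong to a nearby function. Their theorem is Euclidean and requires gradient errors of order $\delta$ divided by the diameter. For smooth functions in dimension $n$ it multiplies the smoothness constant by a factor of order $\sqrt{nN}$, so it does not preserve accelerated rates. We take from that work the idea of simulating an exact oracle and of lowering later linear models.

In this paper we show that the principle is false, even for self-concordant prox-functions, and we prove a corrected form of it. The lower bounds of \cite{DTAB,AO} concern geometries in which exact methods are slow. In our example exact methods are as fast as one likes, and the whole loss is caused by the oracle error.

\subsection{Contributions}
\begin{enumerate}
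\item For $\kappa$-regular prox-functions (Definition \ref{def:regular}), we convert any exact $N$-call method into a method with $O(N\log N)$ inexact calls. Its error grows by an absolute constant factor and by the term $O((1+\kappa R)N\delta)$ (Theorem \ref{th:upper}). The class contains the logarithmic and log-determinant barriers and the quartic prox-function.

\item For any horizon $N$ and any $\delta>0$, we construct a regular prox-function for which two exact calls reach a prescribed accuracy, while no $N$-call inexact method beats the bound $LR/N$ by more than a logarithmic factor (Theorem \ref{th:lower}). This holds for randomized methods and for objectives that are exactly relatively smooth. Hence no function of $N$ alone bounds the accumulation, and its linear growth in $\kappa R$ is optimal up to a logarithm (Corollary \ref{cor:sharp}).

\item For prox-functions with a convex inverse Hessian, we prove the principle itself, up to a factor $3$ in the error and a logarithmic factor in the number of calls (Theorem \ref{th:convex}). On convex feasible sets we also obtain the second bound in \eqref{eq:source}, with $\gamma$ replaced by the exponent of any exact method whose rate holds from every starting point (Theorem \ref{th:inter}).
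\end{enumerate}
The positive results assume that the oracle is available on the whole domain of the prox-function and that $L$, $\delta$ and $\kappa$ are known.

\subsection{Paper organization}
Sect.~\ref{sec:basics} contains the definitions, examples and the smoothing operator that we use. Sect.~\ref{sec:upper} gives the conversion for regular prox-functions, and Sect.~\ref{sec:lower} gives the lower bound. Sect.~\ref{sec:inter} treats convex inverse Hessians and intermediate methods. Sect.~\ref{sec:concl} states what remains open.

\section{Problem statement, basic concepts and definitions}\label{sec:basics}

Let $X\subset\R^n$ be open and convex, let $Q\subset X$, and let $f:X\to\R$ be convex. We consider the problem
\[
\min_{x\in Q}f(x),
\]
with a starting point $x_0\in Q$ and a radius $R>0$. Inequalities between functions hold on all of $X$ unless another set is named.

\subsection{Bregman divergence and relative smoothness}

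A \emph{prox-function} is a function $d\in C^2(X)$ with $\nabla^2d\succ0$ that has the following property:
\begin{equation}\label{eq:attain}
\text{if $a$ is affine and $d-a$ is bounded below on $X$, then $d-a$ attains its minimum in $X$.}
\end{equation}
Thus the conjugate $d^*$ is finite exactly on the open set $\nabla d(X)$, and it is differentiable there. We write
\[
V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle,\qquad
W(x)=[\nabla^2d(x)]^{-1},\qquad \|v\|_x^2=\langle\nabla^2d(x)v,v\rangle .
\]

\begin{definition}
The class $\F_L$ of \emph{relatively $L$-smooth} convex functions consists of all $f$ such that $f$ and $Ld-f$ are convex on $X$.
\end{definition}

Every $f\in\F_L$ is differentiable, because the subdifferentials of $f$ and $Ld-f$ add up to a single point. It satisfies $0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le LV(x,y)$.

\subsection{Inexact oracle}

\begin{definition}[\cite{DGN,Stonyakin}]
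A \emph{$(\delta,L)$-oracle} for $f$ returns at each $y\in X$ an affine function $l_y$ with
\begin{equation}\label{eq:oracle}
l_y\le f\le l_y+LV(\cdot,y)+\delta .
\end{equation}
The \emph{exact oracle} returns $f(y)$ and $\nabla f(y)$.
\end{definition}

An \emph{$N$-call method} queries at most $N$ points of $X$, each chosen from the earlier answers, and returns $\hat x\in Q$. It knows all data except $f$, and may do any computation between calls. Methods are deterministic unless stated otherwise. A method has \emph{error $\eps$} on $f$ if
\[
f(\hat x)-f(x_*)\le\eps\qquad\text{for all $x_*\in Q$ with $V(x_*,x_0)\le R$}.
\]
The guarantees in \cite{BBT,LFN,HRX} have this form. If an exact method has error $\eps$ on $\F_L$, then dividing the answers by $c$ gives a method with error $c\eps$ on $\F_{cL}$.

\subsection{Two classes of prox-functions}

\begin{definition}\label{def:regular}
A prox-function $d\in C^4(X)$ is \emph{$\kappa$-regular}, where $\kappa>0$, if it tends to $+\infty$ at every boundary point of $X$ and
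\begin{equation}\label{eq:regular}
|D^3d(x)[v,v,v]|\le\sqrt\kappa\,\|v\|_x^3,\qquad |D^4d(x)[v,v,v,v]|\le\kappa\,\|v\|_x^4 .
\end{equation}
\end{definition}

The function $\kappa d/4$ is then standard self-concordant. By \cite[Ch.~2]{NN}, property \eqref{eq:attain} is automatic, and
\begin{equation}\label{eq:dikin}
\|z-x\|_x\le\frac1{2\sqrt\kappa}\quad\Longrightarrow\quad z\in X\ \text{ and }\ \tfrac12\nabla^2d(x)\preceq\nabla^2d(z)\preceq2\nabla^2d(x).
\end{equation}
Inequalities \eqref{eq:regular} are preserved by sums and affine substitutions. Multiplying $d$ by $\mu$ replaces $\kappa$ by $\kappa/\mu$, so $\kappa R$ does not depend on the normalization of $d$.

\begin{example}
The logarithmic barrier of a polytope and the function $-\ln\det$ are $6$-regular, since on a line they equal $\mathrm{const}-\sum_i\ln(1+\lambda_it)$. The function $\frac14\|x\|_2^4+\frac12\|x\|_2^2$ is also $6$-regular. Indeed, if $\|v\|_2=1$ and $a=\langle x,v\rangle$, its second derivative along $v$ is at least $1+3a^2$, its third is $6a$, and its fourth is $6$.
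\end{example}

\begin{definition}
A prox-function has a \emph{convex inverse Hessian} if $x\mapsto\langle\xi,W(x)\xi\rangle$ is convex for every $\xi$.
\end{definition}

\begin{example}
For $\frac12\|x\|_2^2$ on $\R^n$, and for the Shannon entropy $\sum_ix_i\ln x_i$ and the Burg entropy $-\sum_i\ln x_i$ on $\R^n_{++}$, the matrix $W$ equals $I$, $\mathrm{diag}(x_i)$ and $\mathrm{diag}(x_i^2)$. All three are convex. The Burg entropy is the prox-function for Poisson inversion and D-optimal design \cite{BBT,LFN}. Its divergence satisfies $V(\theta x,\theta y)=V(x,y)$, which rules out any positive triangular scaling exponent on $\R^n_{++}$.
\end{example}

For a regular prox-function, $W$ is approximately convex.

\begin{lemma}\label{lem:jensen}
Let $d$ be $\kappa$-regular, let $x=\sum_j\theta_jz_j$ be a convex combination of points of $X$, and let $J=\sum_j\theta_jV(z_j,x)=\sum_j\theta_jd(z_j)-d(x)$. Then $\sum_j\theta_jW(z_j)\succeq e^{-\kappa J}W(x)$.
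\end{lemma}

\begin{proof}
Fix $\xi\neq0$ and let $w=\langle\xi,W\xi\rangle$. At a point $z$, put $p=W(z)\xi$ and $\zeta=D^3d(z)[v,p,\cdot]$. Then $w=\|p\|_z^2$, and the derivatives of $w$ along $v$ are
\[
w'=-\langle\zeta,p\rangle,\qquad w''=2\langle\zeta,W\zeta\rangle-D^4d(z)[v,v,p,p].
\]
By the Cauchy--Schwarz inequality, $(w')^2\le w\langle\zeta,W\zeta\rangle$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal \cite[Appendix~1]{NN}, so $D^4d(z)[v,v,p,p]\le\kappa\|v\|_z^2w$. Hence $(\ln w)''\ge-\kappa\|v\|_z^2$, and $\ln w+\kappa d$ is convex. Therefore
\[
\sum_j\theta_jw(z_j)\ge\exp\sum_j\theta_j\ln w(z_j)\ge e^{-\kappa J}w(x).\qedhere
\]
\end{proof}

\subsection{Bregman hull}

A \emph{$\Lambda$-cap} of a function $F$ is a function $q=\Lambda d+\text{affine}$ with $q\ge F$. If $F$ has a $\Lambda$-cap, its \emph{hull} $S_\Lambda F$ is the pointwise infimum of all its $\Lambda$-caps. This is a Bregman form of the regularization of Lasry and Lions \cite{LL}. For the Shannon entropy, least smooth interpolants are described in \cite[Sect.~5]{AO}.

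The function $\Lambda d-S_\Lambda F$ is the largest convex minorant of $\Lambda d-F$. So $S_\Lambda F$ is the least $G\ge F$ for which $\Lambda d-G$ is convex. A finite convex function on $X$ has a subgradient at every point. Hence for each $x$ some cap $q$ satisfies $q(x)=S_\Lambda F(x)$, and we call it \emph{optimal at $x$}. By \eqref{eq:oracle}, a function with a $(\delta,L)$-oracle satisfies
\begin{equation}\label{eq:hullf}
S_\Lambda f\le S_Lf\le f+\delta\qquad(\Lambda\ge L).
\end{equation}

\begin{lemma}\label{lem:hull}
Let $F:X\to\R$ be convex and have a $\Lambda$-cap.
\begin{enumerate}
\item[(a)] Let $F$ be a maximum of finitely many affine functions, and let $q$ be optimal at $x$. Then $x=\sum_j\theta_jz_j$ is a convex combination of points $z_j\in X$, called contact points, such that $q-a_j=\Lambda V(\cdot,z_j)$ for some affine pieces $a_j$ of $F$.
\item[(b)] If $d$ has a convex inverse Hessian, then $S_\Lambda F\in\F_\Lambda$.
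\item[(c)] Let $d$ be $\kappa$-regular, let $f$ have a $(\delta,L)$-oracle with $L<\Lambda$, and let $f-\Delta\le F\le f$. Then $S_\Lambda F+\eta d$ is convex for $\eta=\Lambda\big(e^{\kappa(\Delta+\delta)/(\Lambda-L)}-1\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $a_j=\langle g_j,\cdot\rangle+b_j$. The function $\Lambda d-\langle\xi,\cdot\rangle+b$ is a cap if and only if $b\ge\max_j\chi_j(\xi)$, where $\chi_j(\xi)=\Lambda d^*((\xi+g_j)/\Lambda)+b_j$. For the cap $q$, the vector $\xi$ minimizes $\max_j\chi_j-\langle\cdot,x\rangle$, and all $\chi_j$ are differentiable near it. So $x$ is a convex combination of the gradients $z_j=\nabla\chi_j(\xi)$ with active indices. For such an index, $q-a_j$ attains its minimum, zero, at $z_j$.

(b), (c) First let $F$ be as in (a). We move the contact points, as in the estimate of the Hessian of a convex envelope in \cite{ALL}. Fix a direction $v$ and put
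\[
\overline W=\sum_j\theta_jW(z_j),\qquad z_j(t)=z_j+tW(z_j)\overline W^{-1}v .
\]
Then $\sum_j\theta_jz_j(t)=x+tv$. Every cap differs from $\Lambda d$ by an affine function, so for small $|t|$,
\begin{equation}\label{eq:touch}
S_\Lambda F(x+tv)\ge\sum_j\theta_j\big(a_j-\Lambda d\big)(z_j(t))+\Lambda d(x+tv),
\end{equation}
with equality at $t=0$. The second derivative of the right side at $0$ is $\Lambda(\|v\|_x^2-\langle v,\overline W^{-1}v\rangle)$. In case (b) it is nonnegative, because $\overline W\succeq W(x)$. In case (c) it is at least $-\Lambda(e^{\kappa J}-1)\|v\|_x^2$ by Lemma \ref{lem:jensen}. To bound $J$, use \eqref{eq:touch} at $t=0$ and \eqref{eq:oracle} at $y=x$:
\[
F(x)\le S_\Lambda F(x)=\sum_j\theta_ja_j(z_j)-\Lambda J\le\sum_j\theta_jf(z_j)-\Lambda J\le f(x)+\delta-(\Lambda-L)J .
\]
Thus $J\le(f(x)-F(x)+\delta)/(\Lambda-L)$.

A continuous function on an interval is convex if it is touched from below at every point by a $C^2$ function whose second derivative there is nonnegative. This proves (b) for polyhedral $F$. It also proves (c) for polyhedral $F\le f$ along any segment on which $f-F\le\Delta$.

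For general $F$, take polyhedral $F_i\uparrow F$. The convergence is uniform on compact segments. The hulls $S_\Lambda F_i$ increase to a function $G$ with $F\le G\le S_\Lambda F$ and $\Lambda d-G$ convex, so $G=S_\Lambda F$. Both claims pass to the limit on each segment.
\end{proof}

\section{Making an arbitrary method robust for regular prox-functions}\label{sec:upper}

We place an interface between the exact method and the inexact oracle. For each query $x$, Algorithm \ref{alg:refine} adds lowered linear models of $f$ to a polyhedral function $F$. The aim is to make the cap that is optimal at $x$ lie above every linear model that can be added later. Throughout, for a horizon $N$ we put
\[
T=\lceil\log_2N\rceil+5 .
\]

\begin{algorithm}[htb]
\caption{$\mathrm{Refine}(x,F,\Lambda,\omega)$.}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Set $y_0=x$.
\FOR{$t=0,\dots,T-1$}
\STATE Call the oracle at $y_t$, denote its answer by $l_t$, and set $F:=\max\{F,\,l_t-\omega\}$.
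\STATE Let $q_t$ be a $\Lambda$-cap of $F$ that is optimal at $x$.
\STATE $y_{t+1}=\arg\min_X(q_t-l_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The point $y_{t+1}$ exists by \eqref{eq:attain}, and $q_t-l_t+\omega\ge\Lambda V(\cdot,y_{t+1})$. With \eqref{eq:oracle} this gives
\begin{equation}\label{eq:key}
f-\omega\le q_t+\delta+LV(\cdot,y_t)-\Lambda V(\cdot,y_{t+1}).
\end{equation}

\begin{algorithm}[htb]
\caption{Simulation of an exact oracle for a $\kappa$-regular prox-function.}\label{alg:regular}
\begin{algorithmic}[1]
\STATE Set $F\equiv-\infty$.
\FOR{$k=1,\dots,N$}
\STATE Receive a query $x_k$. Run $\mathrm{Refine}(x_k,F,100L,3(k-1)\delta)$, keep the new $F$, and set $U_k=q_{T-1}$.
\STATE Answer with the value and the gradient of $U_k+9\kappa N\delta\,V(\cdot,x_0)$ at $x_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:regular} we always have $F\le f$, so the caps exist. It leads to the following result.

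\begin{theorem}\label{th:upper}
Let $d$ be $\kappa$-regular, and suppose that an exact $N$-call method has error $\eps$ on $\F_L$. Then for every $\delta>0$ there is an $NT$-call method that, on every convex $f$ with a $(\delta,L)$-oracle on $X$, has error
\begin{equation}\label{eq:main}
101\,\eps+(4+192\,\kappa R)\,N\delta .
\end{equation}
\end{theorem}

The main step is to show that the inner loop achieves its aim.

\begin{lemma}\label{lem:contract}
If $192\kappa N\delta\le L$, then in Algorithm \ref{alg:regular} we have $U_k\ge f-3k\delta$ for every $k$.
\end{lemma}

\begin{proof}
Put $x=x_k$, $\Lambda=100L$, $\omega=3(k-1)\delta$ and $\varrho=\sqrt{3N\delta/L}$, so that $\omega+\delta\le L\varrho^2$. Let $\|\cdot\|=\|\cdot\|_x$, with dual norm $\|\cdot\|_*$, and let $B_a$ be the closed ball of radius $a\varrho$ around $x$. Since $8\varrho\sqrt\kappa\le1$, \eqref{eq:dikin} gives $B_4\subset X$ and
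\begin{equation}\label{eq:local}
\tfrac14\|z-z'\|^2\le V(z,z')\le\|z-z'\|^2\qquad(z,z'\in B_4).
\end{equation}

\emph{Step 1: two answers of the oracle.} Let $y,y'\in B_1$, and let $g,g'$ be the slopes of $l_y,l_{y'}$. By \eqref{eq:oracle},
\[
l_{y'}(z)\le l_y(z)+LV(z,y)+\delta,\qquad l_y(y)\le l_{y'}(y)+LV(y,y')+\delta .
\]
Adding these gives $\langle g'-g,z-y\rangle\le L\|z-y\|^2+L\|y-y'\|^2+2\delta$ for $z\in B_4$. All points with $\|z-y\|^2=\|y-y'\|^2+2\delta/L$ lie in $B_4$. Hence
\begin{equation}\label{eq:slopes}
\|g'-g\|_*\le2\sqrt{L\,(L\|y-y'\|^2+2\delta)} .
\end{equation}

\emph{Step 2: localization.} Write $q_t=l_0+c_t+\langle\xi_t,\cdot-x\rangle+\Lambda V(\cdot,x)$. The function $l_0+\delta+\Lambda V(\cdot,x)$ is a cap, and $q_t\ge l_0-\omega$. So $-\omega\le c_t\le\delta$. The inequality $q_t\ge l_0-\omega$ on the sphere $\|z-x\|=\varrho/10$ gives $\|\xi_t\|_*\le20L\varrho$. Next,
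\[
q_t-f\ge-L\varrho^2+\langle\xi_t,\cdot-x\rangle+99LV(\cdot,x).
\]
The right side is convex and negative at $x$. On the boundary of $B_1$ it is at least $(-21+99/4)L\varrho^2>0$. Therefore $q_t>f$ outside $B_1$. In particular, the contact points of $q_t$ lie in $B_1$.

The points $y_t$ also lie in $B_1$. To see this by induction, let $y_t\in B_1$ and let $g_t$ be the slope of $l_t$. By \eqref{eq:slopes}, $\|g_t-g_0\|_*\le4L\varrho$. On the boundary of $B_1$, the convex function $q_t-l_t$ then exceeds its value at $x$ by at least $(25-20-4)L\varrho^2>0$. So $y_{t+1}\in B_1$.

\emph{Step 3: the violation.} Put $r_t=\|y_{t+1}-y_t\|$ and $e_t=\delta+2Lr_t^2$. For $z\in B_1$, \eqref{eq:key} and \eqref{eq:local} give
\[
f(z)-\omega-q_t(z)\le\delta+L\|z-y_t\|^2-25L\|z-y_{t+1}\|^2\le e_t .
\]
Outside $B_1$ the left side is negative. Thus
\begin{equation}\label{eq:viol}
q_t+e_t\ge f-\omega .
\end{equation}

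\emph{Step 4: contraction.} By \eqref{eq:viol}, $q_t+e_t$ is a cap of the next model. So the affine function $A=q_{t+1}-q_t$ satisfies $A(x)\le e_t$. Let $D=\|\nabla A\|_*\le40L\varrho$.

Let $z_j$ be a contact point of $q_t$, with piece $a_j$. Since $q_{t+1}\ge a_j$, we have $A+\Lambda V(\cdot,z_j)\ge0$. Move from $z_j$ by the distance $D/(2\Lambda)\le\varrho$ in the direction of steepest descent of $A$. This gives $A(z_j)\ge D^2/(4\Lambda)$. As $x$ is a convex combination of contact points, $D^2\le4\Lambda A(x)\le400Le_t$.

The optimality conditions for $y_{t+1}$ and $y_{t+2}$ give
\[
\Lambda\big(\nabla d(y_{t+2})-\nabla d(y_{t+1})\big)=g_{t+1}-g_t-\nabla A .
\]
By \eqref{eq:dikin} and \eqref{eq:slopes},
\[
50Lr_{t+1}\le2\sqrt{2Le_t}+20\sqrt{Le_t}\le23\sqrt{Le_t}.
\]
Hence $e_{t+1}\le\delta+e_t/2$. Since $e_0\le\delta+2L\varrho^2\le7N\delta$, we get $e_{T-1}\le2\delta+2^{1-T}\cdot7N\delta\le3\delta$. The claim follows from \eqref{eq:viol}.
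\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
First let $192\kappa N\delta\le L$. Run the exact method, rescaled to $\F_{101L}$, on the answers of Algorithm \ref{alg:regular}. Let $F$ be the final model and put
\[
\widetilde F=\max\{F,\,f-3N\delta\},\qquad G=S_{100L}\widetilde F,\qquad \hat f=G+9\kappa N\delta\,V(\cdot,x_0).
\]
Apply Lemma \ref{lem:hull}(c) with $\Delta=3N\delta$. Since $e^a-1\le2a$ on $[0,1]$,
\[
\eta\le200L\cdot\frac{4\kappa N\delta}{99L}\le9\kappa N\delta\le L .
\]
So $\hat f\in\F_{101L}$. By \eqref{eq:hullf},
\begin{equation}\label{eq:close}
f-3N\delta\le\hat f\le f+\delta+9\kappa N\delta\,V(\cdot,x_0).
\end{equation}

The function $U_k$ lies above the pieces added in stages $1,\dots,k$. All later pieces, and $f-3N\delta$, lie below $f-3k\delta$. By Lemma \ref{lem:contract}, $U_k$ is therefore a cap of $\widetilde F$, and $G\le U_k$. Moreover $U_k$ is optimal at $x_k$ for a function below $\widetilde F$, so $G(x_k)\ge U_k(x_k)$. Thus the differentiable functions $G$ and $U_k$ have the same value and gradient at $x_k$.

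The method has therefore received the exact answers of $\hat f$. Its output satisfies $\hat f(\hat x)-\hat f(x_*)\le101\eps$, and \eqref{eq:close} gives
\[
f(\hat x)-f(x_*)\le101\eps+(4+9\kappa R)N\delta .
\]

Now let $192\kappa N\delta>L$. Call the oracle at $x_0$, and minimize $l_{x_0}+LV(\cdot,x_0)$ to accuracy $\delta$ over the bounded set $\{x\in Q:V(x,x_0)\le R\}$. By \eqref{eq:oracle} the error is at most $LR+2\delta$, which is less than \eqref{eq:main}.
\end{proof}

\begin{remark}
In the Euclidean case, a dimension-free bound $O(LR/N^{a}+N^{b}\delta)$ for all convex functions with a $(\delta,L)$-oracle requires $b\ge a-1$ \cite{DGN}. Applying Theorem \ref{th:upper} to the fast gradient method shows that the factor $N$ in \eqref{eq:main} cannot be replaced by a smaller power of $N$.
\end{remark}

\section{Prox-functions for which acceleration cannot be made robust}\label{sec:lower}

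We now show that the factor $\kappa R$ is necessary, whether or not the inexact method is obtained by simulation. In this section $L=1$.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Let $N\ge2$ and $\delta,\eps\in(0,1]$, and put
\[
R=CN\ln N,\qquad \kappa=\frac{N^C}{\eps\delta}\ln\frac2{\eps\delta}.
\]
There are a $\kappa$-regular prox-function on a set $X$ of dimension at most $N^C$, a compact polytope $Q\subset X$ and a point $x_0\in Q$, with $V(\cdot,x_0)\le R$ on $Q$, such that:
\begin{enumerate}
\item[(a)] an exact $2$-call method achieves $f(\hat x)-\min_Qf\le\eps$ for every $f\in\F_1$;
\item[(b)] for every $N$-call method, possibly randomized, there are $f\in\F_1$ and a $(\delta,1)$-oracle for $f$ such that, with probability at least $1/2$,
\[
f(\hat x)-\min_Qf\ge\frac12=\frac{R}{2CN\ln N}.
\]
\end{enumerate}
\end{theorem}

The construction rests on the rigidity of $\max\{0,a,b\}$. If this function is a sum of two convex functions, each is a multiple of it plus an affine function; see \cite{Johansen} for such extremal functions. So its three kinks must have the same weight. Our prox-function is a smoothed sum of many copies of it. In each copy one kink is cheap to cross but changes the function by less than $\delta$. An exact oracle reveals all the weights at these kinks. An inexact oracle can hide them, and the method must then search through the expensive kinks.

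\subsection{The construction}

Let $r$ be the least positive integer with $2^r\ge16(N+1)h(h+4)$, where $h=(N+2)r$. Then $r=O(\ln N)$. A \emph{node} is a triple $v=(i,w,p)$. Here $1\le i\le N+2$ is its \emph{block}, $w\in\{0,1\}^r$, and $p$ is a binary string of length between $1$ and $r$. The number $M$ of nodes satisfies $h\le M\le N^{O(1)}$.

For $\sigma=(\sigma_1,\dots,\sigma_{N+2})$ with $\sigma_i\in\{0,1\}^r$, put $\sigma_0=0^r$ and define the \emph{path}
\[
P_\sigma=\{(i,\sigma_{i-1},p):\ 1\le i\le N+2,\ p\text{ is a nonempty prefix of }\sigma_i\}.
\]
It has $h$ nodes. Its \emph{last node} is $(N+2,\sigma_{N+1},\sigma_{N+2})$, and $P'_\sigma$ denotes the path without this node. Put
\[
\tau=\frac1{4h},\qquad B=h+1+\frac\tau2,\qquad \rho=\frac{\tau}{8M},\qquad \beta=\rho\delta .
\]
The variable is $x=(u,y,t)\in\R^M\times\R^M\times\R$, and
\begin{align*}
Q&=\Big\{u\ge0,\ \ \sum_vu_v\le B,\ \ \|y\|_\infty\le1,\ \ |t|\le1,\ \ t\le\sum_{v\in P_\sigma}u_v\ \text{ for all }\sigma\Big\},\\
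X&=\Big\{u_v>-\tfrac1M\ \text{ for all }v,\ \ \sum_vu_v<B+1,\ \ \|y\|_\infty<2,\ \ |t|<2\Big\}.
\end{align*}
Let $\varphi_v(x)=\max\{0,\,u_v-\tau,\,\beta y_v\}$. We smooth it with a parameter $\mu\in(0,1)$ as follows:
\[
\psi(a,b)=\min_{s>\max\{0,a,b\}}\big\{s-\ln s-\ln(s-a)-\ln(s-b)\big\},\qquad
\psi_v(x)=\mu\,\psi\Big(\frac{u_v-\tau}\mu,\frac{\beta y_v}\mu\Big).
\]
With $b_X$ the logarithmic barrier of the polytope $X$, the prox-function is
\[
d=\sum_v\psi_v+\mu\,b_X .
\]

We write $A\lesssim A'$ if $A\le M^cA'$ for an absolute constant $c$. Let $\nu=\mu\ln(2/\mu)$, and choose
\[
\frac1\mu=\frac{M^{c_0}}{\eps\delta}\ln\frac{2}{\eps\delta}.
\]
Then $\nu\le(2+2c_0\ln M)M^{-c_0}\eps\delta$. The proof uses finitely many bounds of the form $A\lesssim\nu$, and their constants do not depend on $\mu$. We fix the absolute constant $c_0$ so large that each of them implies $A\le\eps\beta/8$.

\begin{lemma}\label{lem:smooth}
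The function $d$ is $(12/\mu)$-regular. Moreover,
\begin{equation}\label{eq:approx}
\sum_v|\psi_v-\varphi_v|\lesssim\nu\ \text{ on }X,\qquad \Big|d-\sum_v\varphi_v\Big|\lesssim\nu\ \text{ on }Q .
\end{equation}
If $x\in X$ and $u_v\le\tau/2$, the linearization of $\psi_v$ at $x$ is at most $7\beta$ in absolute value on $X$.
\end{lemma}

\begin{proof}
Let $\Phi(a,b,s)$ be the function minimized in the definition of $\psi$, and let $e$ be the unit vector of the variable $s$. At the minimizing $s$, lift a direction in the $(a,b)$-plane to the direction $U$ with $D^2\Phi[U,e]=0$. Expand $\Phi$ at the displacement $\alpha U+\alpha'e$ and minimize over $\alpha'$, which is $O(\alpha^2)$. This shows that the second and third derivatives of $\psi$ equal those of $\Phi$ along $U$, and that the fourth is
\[
D^4\Phi[U,U,U,U]-3\,\frac{D^3\Phi[U,U,e]^2}{D^2\Phi[e,e]} .
\]
Let $\theta=D^2\Phi[U,U]$. Since $\Phi$ is a logarithmic barrier plus a linear function, the third derivative is at most $2\theta^{3/2}$ in absolute value. For the same reason the first term above lies in $[0,6\theta^2]$ and the subtracted term lies in $[0,12\theta^2]$. So $\psi$ is convex and satisfies \eqref{eq:regular} with $\kappa=12$. The first claim follows from the rules stated after Definition \ref{def:regular}.

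The minimizing $s$ satisfies $\frac1s+\frac1{s-a}+\frac1{s-b}=1$, so $1<s-\max\{0,a,b\}\le3$. Hence
\[
|\psi(a,b)-\max\{0,a,b\}|\le3+3\ln(3+|a|+|b|).
\]
Since $|b_X|\lesssim1$ on $Q$, this gives \eqref{eq:approx}.

Finally, $\partial_a\psi=1/(s-a)$ and $\partial_b\psi=1/(s-b)\in(0,1)$. If $u_v\le\tau/2$, then
\[
0\le\varphi_v(x)\le2\beta,\qquad 0<\partial_{u_v}\psi_v(x)\le2\mu/\tau,\qquad 0<\partial_{y_v}\psi_v(x)\le\beta .
\]
On $X$, the coordinates $u_v$ and $y_v$ range over intervals of lengths at most $B+3$ and $4$. So the linearization is bounded by $6\beta$ plus a term $\lesssim\nu$.
\end{proof}

\subsection{Two exact calls determine the objective}

A \emph{pattern} $s\in\{0,1,2\}^M$ selects for each node one of the terms $0$, $u_v-\tau$, $\beta y_v$, in this order. Its \emph{cell} $C_s$ is the set of $x\in Q$ at which every selected term equals $\varphi_v(x)$. Call $s$ \emph{admissible} if at most $(h+1)/\tau$ of its entries equal $1$. This number is an integer and $\sum_vu_v\le B$ on $Q$, so the admissible cells cover $Q$.

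For admissible $s$, let $x_s$ be the point with $t=-\frac12$ and
\[
(u_v,y_v)=(2\rho,-\tfrac12),\quad(\tau+2\rho,0),\quad(2\rho,\tfrac12)\qquad\text{for }s_v=0,\ 1,\ 2 .
\]
Since $3\rho M<\tau/2$ and $\beta\le\rho$, the cell $C_s$ contains the cube $\|x-x_s\|_\infty\le\rho$. Let $\mathbf 0$ and $\mathbf 2$ be the constant patterns, and take $x_0=x_{\mathbf 0}$.

\begin{lemma}\label{lem:rigid}
We have $V(\cdot,x_0)\le h+4$ on $Q$. For $f\in\F_1$, let $A_s$ be the linearization of $f$ at $x_s$, and put
\[
c_v=\frac{\partial_{y_v}f(x_{\mathbf 2})-\partial_{y_v}f(x_{\mathbf 0})}{\beta},\qquad \tilde f=A_{\mathbf 0}+\sum_vc_v\varphi_v .
\]
Then $\beta|f-\tilde f|\lesssim\nu$ on $Q$.
\end{lemma}

\begin{proof}
Write $a\approx b$ for $|a-b|\lesssim\nu$. All patterns below are admissible.

\emph{Step 1: one cell.} Let $d_s$ be the sum of the terms selected by $s$. By \eqref{eq:approx}, the convex function $d-d_s$ is $\approx0$ on $C_s$, and hence on the cube around $x_s$. So its partial derivatives at $x_s$ are $\approx0$. As $Q$ has diameter $\lesssim1$,
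\[
V(\cdot,x_s)\approx\sum_v\varphi_v-d_s\qquad\text{on }Q .
\]
For $s=\mathbf 0$ this gives $V(\cdot,x_0)\le B+M\beta+1\le h+4$. Since $0\le f-A_s\le V(\cdot,x_s)$, it also gives $f\approx A_s$ on $C_s$.

\emph{Step 2: neighboring cells.} Let $s$ and $s'$ differ only at the node $v$. Define a point $z$ by changing the pair $(u_v,y_v)$ of $x_s$, and define a direction $e$ in the plane of this pair, as follows:
\[
\begin{array}{c|ccc}
\{s_v,s'_v\}&\{0,1\}&\{0,2\}&\{1,2\}\\ \hline
(u_v,y_v)&(\tau,-\frac12)&(2\rho,0)&(\tau+\frac\beta2,\frac12)\\
e&(0,1)&(1,0)&(\beta,1)
\end{array}
\]
The points $z$ and $z+\rho e$ lie in $C_s\cap C_{s'}$. So does $z+\rho e'$ for every coordinate direction $e'$ outside the pair. By Step 1, $A_s\approx A_{s'}$ at all these points. Hence the derivatives of $A_s-A_{s'}$ along $e$ and along every such $e'$ are $\approx0$.

\emph{Step 3: the slopes.} Let $(a_{v,i},b_{v,i})$ be the partial derivatives in $(u_v,y_v)$ of $A_s$ for the pattern with $s_v=i$ and zeros elsewhere. In any pattern, the other entries can be reset to $0$ one at a time without losing admissibility. So Step 2, used at most $M$ times, shows that for every $s$,
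\[
\partial_{u_v}A_s\approx a_{v,s_v},\qquad \partial_{y_v}A_s\approx b_{v,s_v},\qquad \partial_tA_s\approx\partial_tA_{\mathbf 0}.
\]
In particular $\beta c_v\approx b_{v,2}-b_{v,0}$. The three directions $e$ give
\[
b_{v,1}\approx b_{v,0},\qquad a_{v,2}\approx a_{v,0},\qquad \beta a_{v,1}+b_{v,1}\approx\beta a_{v,2}+b_{v,2}.
\]
Together these imply $\beta(a_{v,1}-a_{v,0})\approx\beta c_v$.

Let $\tilde A_s$ be the affine function that equals $\tilde f$ on $C_s$. For $s_v=0,1,2$, its partial derivatives in $(u_v,y_v)$ are
\[
(a_{v,0},b_{v,0}),\qquad(a_{v,0}+c_v,b_{v,0}),\qquad(a_{v,0},b_{v,0}+\beta c_v).
\]
Hence all partial derivatives of $E_s=\beta(A_s-\tilde A_s)$ are $\approx0$, and so is the oscillation of $E_s$ on $Q$.

\emph{Step 4: the values.} We have $E_{\mathbf 0}=0$. For neighboring patterns, $E_s(z)\approx E_{s'}(z)$ at the point $z$ of Step 2. Each pattern is joined to $\mathbf 0$ by at most $M$ such steps, so $E_s\approx0$ on $Q$. With Step 1 this proves the lemma.
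\end{proof}

\subsection{An inexact oracle hides the path}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The bounds on the dimension, $\kappa$ and $R$ follow from Lemmas \ref{lem:smooth} and \ref{lem:rigid}. For (a), query $x_{\mathbf 0}$ and $x_{\mathbf 2}$ and minimize $\tilde f$ over $Q$. By Lemma \ref{lem:rigid}, $|f-\tilde f|\le\eps/8$ on $Q$.

For (b), consider
\[
f_\sigma(x)=-t+\sum_{v\in P'_\sigma}\psi_v(x).
\]
Both $f_\sigma$ and $d-f_\sigma$ are convex, so $f_\sigma\in\F_1$. Call a node \emph{active} at $x\in X$ if $u_v>\tau/2$. The positive coordinates of $u$ add up to less than $B+2$, so at most $8h(h+4)$ nodes are active at any point.

\emph{The gap.} The \emph{sibling} of a node $(i,w,p)$ is obtained by changing the last bit of $p$. Let $u$ be the indicator of the $h$ siblings of the nodes of $P_\sigma$ together with the last node of $P_\sigma$. Let $y=0$ and $t=1$. Any other path contains one of these siblings, at the first bit where it differs from $\sigma$. So this point lies in $Q$. All $\varphi_v$ with $v\in P'_\sigma$ vanish at it, and \eqref{eq:approx} gives $\min_Qf_\sigma\le-7/8$.

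On the other hand, let the last node of $P_\sigma$ be inactive at $x\in Q$. Then
\[
t\le\sum_{v\in P_\sigma}u_v\le\sum_{v\in P'_\sigma}\varphi_v(x)+h\tau .
\]
So $f_\sigma(x)\ge-3/8$, and $f_\sigma(x)-\min_Qf_\sigma\ge1/2$.

\emph{The oracle.} At $x\in X$, linearize $f_\sigma$ term by term. For each inactive $v\in P'_\sigma$, replace the linearization of $\psi_v$ by the constant $-7\beta$. By Lemma \ref{lem:smooth}, this lowers the linearization of $f_\sigma$ by an amount between $0$ and $14h\beta\le\delta$ at every point of $X$. The result therefore satisfies \eqref{eq:oracle} with $L=1$.

\emph{The information.} We use the standard argument that one query reveals one link of a random chain, as in \cite{CDHS}. Choose $\sigma$ uniformly at random, fix the random bits of the method, and treat its output as query number $N+1$. Consider the modified run in which the $k$th answer treats all nodes of the blocks $i>k$ as inactive. (If the method is undefined on some answers, extend it arbitrarily.)

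In this run the $k$th answer depends only on $\sigma_1,\dots,\sigma_k$, and the $k$th query only on $\sigma_1,\dots,\sigma_{k-1}$. A node $(i,w,p)$ with $i>k$ lies in $P_\sigma$ only if $w=\sigma_{i-1}$. This event has probability $2^{-r}$ and is independent of the $k$th query. Hence the probability that, for some $k\le N+1$, the $k$th query activates a node of $P_\sigma$ in a block $i>k$ is at most
\[
(N+1)\cdot8h(h+4)\cdot2^{-r}\le\tfrac12 .
\]
If this does not happen, the modified run coincides with the true one. The last node, which lies in block $N+2$, is then inactive at $\hat x$, and the error is at least $1/2$. Averaging over the random bits gives a fixed $\sigma$ for which this has probability at least $1/2$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $A\ge1$, $N\ge2$ and a function $\Gamma$. Suppose that for all $\kappa$-regular prox-functions and all $Q,x_0,R,\delta$, an exact $2$-call method with error $\eps$ on $\F_1$ yields an $N$-call method with a $(\delta,1)$-oracle and error $A\eps+\Gamma(\kappa R)\delta$ on $\F_1$. Then $\Gamma(K)\ge cK/\ln K$ for all large $K$, with $c=c(A,N)>0$.
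\end{corollary}

\begin{proof}
Apply Theorem \ref{th:lower} with $\eps=1/(4A)$. For large $K$ we can choose $\delta\le1$ with $\kappa R=K$, and then $1/\delta$ is of order $K/\ln K$. Part (b) gives $\frac14+\Gamma(K)\delta\ge\frac12$.
\end{proof}

\begin{remark}
The method in (a) queries only points of $Q$ and uses convexity and relative smoothness only on $Q$. Also, $d$ is strongly convex on $Q$. So Theorem \ref{th:lower} holds as well when the objective and the oracle are given only on the feasible set, as in \cite{source}.
\end{remark}

\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} place the critical oracle accuracy near $L/\kappa$. If $\kappa\delta/L\le N^{-3}$, an exact bound $LR/N^2$ survives up to a constant, with accumulation $4N\delta$. If $\kappa\delta/L$ is a sufficiently large power of $N$ times $\ln(2L/\delta)$, it can deteriorate to order $LR/(N\ln N)$.
\end{remark}

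\section{Intermediate methods without triangular scaling}\label{sec:inter}

In this section $d$ has a convex inverse Hessian. It need not be self-concordant, so Lemma \ref{lem:contract} is not available. We average the caps instead, and let the smoothness constant grow slowly. Put $\Lambda_k=(2+k/N)L$.

\begin{algorithm}[htb]
\caption{Simulation of an exact oracle for a convex inverse Hessian.}\label{alg:convex}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,N$}
\STATE Receive a query $x_k$. Run $\mathrm{Refine}\big(x_k,\max_{j<k}a_j,\Lambda_{k-1},(k-1)\delta\big)$.
\STATE Let $a_k$ be the linearization at $x_k$ of $\bar q=(2^T-1)^{-1}\sum_{t<T}2^tq_t$.
\STATE Answer with $a_k(x_k)$ and $\nabla a_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:convex}
Let $d$ have a convex inverse Hessian, and suppose that an exact $N$-call method has error $\eps$ on $\F_L$. Then for every $\delta>0$ there is an $NT$-call method with error $3\eps+(N+1)\delta$ on every convex $f$ with a $(\delta,L)$-oracle on $X$.
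\end{theorem}

This follows from the next lemma, which also provides a lower model of $f$ that is known to the method.

\begin{lemma}\label{lem:convex}
After Algorithm \ref{alg:convex}, the functions
\[
\check f=S_{3L}\max\{a_1,\dots,a_N\},\qquad \hat f=S_{3L}\max\{a_1,\dots,a_N,f-N\delta\}
\]
belong to $\F_{3L}$, and both have the linearization $a_k$ at $x_k$ for every $k$. Moreover, $\check f\le\hat f\le f+\delta$ and $\hat f\ge f-N\delta$.
\end{lemma}

\begin{proof}
Put $U_j=a_j+\Lambda_jV(\cdot,x_j)$. We show by induction on $k$ that
\begin{equation}\label{eq:inv}
a_i\le S_Lf,\qquad a_i\le U_j,\qquad f-j\delta\le U_j\qquad(i,j\le k).
\end{equation}
Let $F$ be the model at step $t$ of stage $k$, and let $G$ be $S_Lf$ or one of $U_1,\dots,U_{k-1}$. The new pieces of $F$ lie below $f-(k-1)\delta$, so $F\le G$ by the induction hypothesis. Since $\Lambda_{k-1}d-G$ is convex, $F$ has a cap and $S_{\Lambda_{k-1}}F\le G$.

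By Lemma \ref{lem:hull}(b), this hull is convex and differentiable. It lies below $q_t$ and touches it at $x_k$. So the linearization of $q_t$ at $x_k$ lies below the hull, and hence below $G$. Averaging over $t$ gives $a_k\le G$.

Next, $\bar q=a_k+\Lambda_{k-1}V(\cdot,x_k)$ lies above $a_1,\dots,a_k$, and so does $U_k$. Finally, multiply \eqref{eq:key} by $2^t$ and sum over $t$. Since $\Lambda_{k-1}\ge2L$, the divergences telescope, and
\[
f-k\delta\le\bar q+\frac{L}{2^T-1}V(\cdot,x_k)\le U_k .
\]
This proves \eqref{eq:inv}.

The functions $3Ld-U_k$ and $3Ld-S_Lf$ are convex. So \eqref{eq:inv} gives $a_k\le\check f\le\hat f\le U_k$ and $\hat f\le S_Lf$. The claims now follow from Lemma \ref{lem:hull}(b) and \eqref{eq:hullf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
Run the exact method, rescaled to $\F_{3L}$, on the answers of Algorithm \ref{alg:convex}. By Lemma \ref{lem:convex} these are the exact answers of $\hat f$. Hence $f(\hat x)-N\delta\le\hat f(\hat x)\le\hat f(x_*)+3\eps\le f(x_*)+\delta+3\eps$.
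\end{proof}

To reduce the accumulation, we run the exact method for short periods and move its starting point by a proximal step on $\check f$. The outer loop follows the pattern of inexact Bregman proximal point methods \cite{SS}.

\begin{theorem}\label{th:inter}
Let $d$ have a convex inverse Hessian, and let $Q$ be the intersection of $X$ with a closed convex set. Let $s\ge1$ and $C_0>0$. Suppose that for every $m\ge1$ and every $z\in Q$, some exact $m$-call method guarantees
\[
\phi(\hat x)-\phi(x)\le\frac{C_0L\,V(x,z)}{m^{s}}\qquad\text{for all }\phi\in\F_L,\ x\in Q .
\]
Then for all $k\ge2$, $p\in[1,2]$ and $\delta>0$ there is a method with $O(k\log k)$ calls such that, for every convex $f$ with a $(\delta,L)$-oracle on $X$ and every $x_*\in Q$,
\[
f(\hat x)-f(x_*)\le\frac{6C_0L\,V(x_*,x_0)}{k^{(p-1)(s-1)+1}}+4k^{p-1}\delta .
\]
\end{theorem}

\begin{proof}
Put $m=\lceil k^{p-1}\rceil$, $K=\lceil k/m\rceil$, $\lambda=3C_0L/m^s$ and $z_0=x_0$. In round $i=1,\dots,K$, run the $m$-call method from $z_{i-1}$, rescaled to $\F_{3L}$, on a fresh copy of Algorithm \ref{alg:convex} with $N=m+1$. Submit its output $w_i$ as the last query. The total number of calls is $K(m+1)T=O(k\log k)$.

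Let $\check f_i$ and $\hat f_i$ be the functions of Lemma \ref{lem:convex}. They agree at $w_i$, and the method has received the exact answers of $\check f_i$. Therefore
\begin{equation}\label{eq:cert}
f(w_i)-(m+1)\delta\le\check f_i(w_i)\le\check f_i(x)+\lambda V(x,z_{i-1})\qquad(x\in Q).
\end{equation}
The function $\check f_i$ is known, so without further calls we can take
\[
z_i=\arg\min_{x\in Q}\big\{\check f_i(x)+2\lambda V(x,z_{i-1})\big\}.
\]
This point exists. By \eqref{eq:cert} the objective has bounded sublevel sets on $Q$, so its closure has a minimizer on $\overline Q$. By \eqref{eq:attain} the closure of $d$ has no subgradient on the boundary of $X$, so the sum rule for subdifferentials places the minimizer in $X$.

Now apply \eqref{eq:cert} at $z_i$, the three-point inequality \cite[Lemma~3.2]{CT}, and $\check f_i\le f+\delta$:
\[
f(w_i)-(m+1)\delta\le\check f_i(z_i)+2\lambda V(z_i,z_{i-1})\le f(x_*)+\delta+2\lambda\big(V(x_*,z_{i-1})-V(x_*,z_i)\big).
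\]
Let $\hat x$ be the average of $w_1,\dots,w_K$. Summing over $i$ gives
\[
f(\hat x)-f(x_*)\le\frac{6C_0L\,V(x_*,x_0)}{Km^s}+(m+2)\delta .
\]
It remains to note that $Km^s\ge km^{s-1}\ge k^{(p-1)(s-1)+1}$ and $m+2\le4k^{p-1}$.
\end{proof}

\begin{remark}
Theorem \ref{th:inter} gives the intermediate bound of \cite[Theorem~5.4]{source} with $s$ in place of $\gamma$, at the cost of a logarithmic factor in the number of calls. It applies to the Burg entropy. We do not determine here which exponents $s$ that entropy permits; the theorem applies to each of them.
\end{remark}

\section{Conclusion}\label{sec:concl}

Error accumulation of order $N\delta$ is not a general law of relatively smooth optimization. Up to constant factors and a logarithmic factor in the number of calls, it holds for every method when the inverse Hessian of the prox-function is convex. For $\kappa$-regular prox-functions it holds with the additional factor $1+\kappa R$. This factor is necessary up to a logarithm, and without a bound on it an arbitrarily small oracle error can remove all but a logarithmic part of the gain from acceleration.

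Several questions remain open. The factors $N$ and $\kappa R$ in \eqref{eq:main} are each necessary, but we have not shown that their product is. The prox-function of Sect.~\ref{sec:lower} is built for the purpose, and we do not know whether the factor $\kappa R$ is needed for the log-determinant. Our positive results do not cover the von Neumann entropy or $\sum_ix_i^\gamma$ with $1<\gamma<2$. Finally, our methods store earlier answers and solve an auxiliary convex problem at each call, and we make no claim about their arithmetic cost.

\end{document}
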